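\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{defn}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{rem}{\textbf{Remark}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\qed{\hfill \mbox{\rule[0pt]{1.5ex}{1.5ex}}}

\title{A small-gain criterion for 2-contraction of large scale systems beyond unit loop gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a modular sufficient condition for $2$-contraction of $N$ interconnected systems with bounded Jacobian. The condition is convex and combines $L_2$ gains with the two largest eigenvalues of a comparison matrix $M$ of order at most $2N$. It holds whenever the large-scale criterion of Angeli, Martini, Innocenti and Tesi does. It also holds whenever $3\lambda_1(M)+\lambda_2(M)<0$, which allows the loop gain to exceed one, and the coefficient $3$ is optimal. For networks specified by Euclidean bounds on subsystems and couplings, the test loses at most a factor $2$ in coupling strength, for every $N$, against the centralized Linear Matrix Inequality with a constant Lyapunov matrix. For such bounds and subsystems of dimension at least two, exact thresholds are derived for $N=2$, and for uniform all-to-all networks with $N$ divisible by three. A network of Thomas' systems illustrates the improvement.
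\end{abstract}

\section{Introduction}
Many nonlinear networks settle to an equilibrium which depends on the initial condition. Standard contraction theory cannot certify this behavior, since it forces all solutions to approach each other. A way out, due to Smith \cite{smith}, Muldowney \cite{muldowney} and Li and Muldowney \cite{limuldowney}, is to require contraction of areas rather than lengths. This property, now called $2$-contraction \cite{kcontraction}, is a stability property of the second additive compound of the Jacobian.

The compound has order $\binom n2$, and several methods avoid handling it as a whole. They cover series connections \cite{series}, Lurie systems \cite{lurie}, and conditions on the full Jacobian and its trace \cite{dalin}. For two systems in feedback, Angeli, Martini, Innocenti and Tesi \cite{two} obtained small-gain theorems based on Linear Matrix Inequalities (LMIs), while Ofir, Bullo and Margaliot \cite{obm} used a $3\times3$ Metzler matrix. The closest work to the present one is \cite{source}, which treats $N$ subsystems. There, the compound equation is split into blocks indexed by pairs of subsystems, and an $L_2$ gain is computed for each channel between blocks. The main theorem asks that the matrix of squared gains, with each row multiplied by its number of channels, have spectral radius less than one.

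That criterion has two sources of conservatism. The first is the channel count, which can be removed by the classical input-output argument \cite{vidyasagar}. The second is structural. One coupling enters many channels, and treating these as independent discards the cancellations due to skew-symmetry. In the network of Section \ref{sec:example}, the range of parameters with several equilibria which can be certified in this way has width $O(1/N)$, even without the channel count.

In this paper both are addressed, with the following results.
\begin{itemize}
\item Theorem \ref{thm:main} is a convex criterion which, for bounded Jacobians, contains that of \cite{source}. It also contains the condition $3\lambda_1(M)+\lambda_2(M)<0$, where $M$ collects two scalar bounds per subsystem and one per coupling. The coefficient $3$ cannot be lowered. In the example, this condition certifies a range whose width depends on the spectral gap of the graph and not otherwise on $N$.
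\item Theorem \ref{thm:converse} is a converse for networks specified by Euclidean bounds, on arbitrary directed graphs. Against the centralized LMI with a constant Lyapunov matrix, the gain test without channel counts loses at most a factor $2$. For scalar subsystems the optimal factor is $3/2$.
\item Theorem \ref{thm:exact} gives necessary and sufficient conditions, in terms of such bounds, for two subsystems and for a class of all-to-all networks. The former sharpens the Euclidean case of \cite[Corollary 19]{obm}.
\end{itemize}

Some ideas come from other fields. The block estimates use the super-fidelity inequality of \cite{fidelity}. Spectral comparisons between a vector-valued operator and a scalar one dominating it, beyond the first eigenvalue, were developed in geometry by Gallot and Meyer \cite{gallot} and Bordoni \cite{bordoni}. For scalar subsystems, the all-to-all bound of Theorem \ref{thm:exact} is equivalent to Gr\"unbaum's $4/3$ conjecture on projection constants, proved in \cite{chalmers}; see \cite{stw} for its use on eigenvalue sums. Here it is extended to matrix blocks, using a polynomial majorant as in \cite{konig,bukh,deregowska}. The randomization in the converse is in the spirit of the matrix cube theorem \cite{cube}.

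Section \ref{sec:blocks} recalls the block structure of the compound equation. Section \ref{sec:gains} introduces the gains and the comparison matrix. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof} and in the appendix. Section \ref{sec:example} contains the case study and Section \ref{sec:concl} the conclusions.

\section*{Notation}
\begin{itemize}
\setlength{\itemsep}{0pt}\setlength{\parskip}{0pt}
\item $|\cdot|$, $\langle\cdot,\cdot\rangle$: Euclidean (for matrices, Frobenius) norm and inner product;
\item $\|A\|$, $\|A\|_*$: largest singular value, and sum of the singular values, of $A$;
\item $\|\cdot\|_2$: $L_2$ norm of a signal on $[0,+\infty)$;
\item $\rho(A)$: spectral radius of $A$;
\item $\lambda_1(S)\geq\lambda_2(S)\geq\ldots$: eigenvalues of a symmetric matrix $S$;
\item $S>0$ (resp. $S\geq0$): positive definite (resp. semidefinite) matrix;
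\item $A^{(k)}$, $A^{[k]}$: multiplicative and additive compounds of order $k$;
\item $A\oplus B$: Kronecker sum; $\mathbf 1$: vector of ones.
\end{itemize}

\section{Block structure of the second additive compound equation}
\label{sec:blocks}
Let $\dot x=f(x)$ be a $\mathcal C^1$ system whose state is partitioned into $N\geq2$ subvectors of dimensions $n_1,\ldots,n_N$, with sum $n$. Suppose that its Jacobian $J(x)$ belongs to a set $\Omega\subset\mathbb R^{n\times n}$ for all $x$ in a forward invariant set. We say that $\Omega$ is \emph{$2$-contracting} if there are $c,\eta>0$ such that, for every continuous $A:[0,+\infty)\to\Omega$, the solutions of
\begin{equation}
\label{eq:compound}
\dot\xi(t)=A(t)^{[2]}\xi(t)
\end{equation}
satisfy $|\xi(t)|\leq ce^{-\eta t}|\xi(0)|$. Taking $A(t)=J(x(t))$ gives the conclusion of \cite[Theorem 1]{source}.

Identify $\xi$ with the entries above the diagonal of a skew-symmetric matrix $X$. Then (\ref{eq:compound}) becomes $\dot X=AX+XA^T$ or, in blocks \cite[Lemma 1]{source},
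\begin{equation}
\label{eq:blocks}
\dot X_{ij}=A_{ii}X_{ij}+X_{ij}A_{jj}^T+\sum_{k\neq i}A_{ik}X_{kj}+\sum_{k\neq j}X_{ik}A_{jk}^T .
\end{equation}
Let $\mathcal P$ be the set of unordered pairs $ij$, where $ii$ is included only if $n_i\geq2$. For $\alpha\in\mathcal P$, let $\xi_\alpha$ collect the entries of $\xi$ in block $\alpha$. Thus $|\xi_{ij}|=|X_{ij}|$ for $i\neq j$, and $|\xi_{ii}|=|X_{ii}|/\sqrt2$. Equation (\ref{eq:blocks}) takes the form
\begin{equation}
\label{eq:channels}
\dot\xi_\alpha=E_{\alpha\alpha}(t)\xi_\alpha+\sum_{\beta\neq\alpha}E_{\alpha\beta}(t)\xi_\beta ,
\end{equation}
with $E_{ij,ij}=A_{ii}\oplus A_{jj}$ for $i<j$ and $E_{ii,ii}=A_{ii}^{[2]}$.

From now on $S=(A+A^T)/2$. Recall that the symmetric part of $A^{[k]}$ is $S^{[k]}$, whose largest eigenvalue is $\lambda_1(S)+\ldots+\lambda_k(S)$.

\section{$L_2$ gains and a comparison matrix}
\label{sec:gains}
The criterion uses two kinds of data. The first are the channel gains of \cite{source}, which we allow to be known for some of the blocks only.

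\begin{defn}
\label{def:gain}
Let $\mathcal Q\subseteq\mathcal P$. A matrix $K$ with nonnegative entries and zero diagonal, indexed by $\mathcal P$, is a gain matrix for $\Omega$ on $\mathcal Q$ if there is $m>0$ such that, for all $\alpha\in\mathcal Q$, $\beta\neq\alpha$ and all continuous $A(\cdot)$ with values in $\Omega$:
\begin{enumerate}
\item the solutions of $\dot y=E_{\alpha\alpha}y$ satisfy $\|y\|_2\leq m|y(0)|$;
\item the solution of $\dot y=E_{\alpha\alpha}y+E_{\alpha\beta}u$, $y(0)=0$, satisfies $\|y\|_2\leq K_{\alpha\beta}\|u\|_2$ for all $u\in L_2$.
\end{enumerate}
We set $K_{\alpha\beta}=0$ if $\alpha\notin\mathcal Q$ or if $E_{\alpha\beta}$ vanishes on $\Omega$.
\end{defn}

The gains of \cite{source}, computed there by LMIs, form a gain matrix on $\mathcal P$. Let $R_\alpha$ be the number of nonvanishing channels entering block $\alpha$. By \cite[Lemma 3]{source}, the hypothesis $\rho(\Upsilon\Delta+\Gamma)<1$ of \cite[Theorem 1]{source} is equivalent to
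\begin{equation}
\label{eq:old}
\rho(G)<1,\qquad G_{\alpha\beta}=R_\alpha K_{\alpha\beta}^2 .
\end{equation}

The second kind of data concerns the original subsystems.

\begin{defn}
Given $a_i\geq b_i$ and $g_{ij}=g_{ji}\geq0$ with $g_{ii}=0$, let $\mathcal A(a,b,g)$ be the set of matrices $A$ whose symmetric part satisfies
\begin{equation}
\label{eq:local}
\lambda_1(S_{ii})\leq a_i,\qquad \lambda_1(S_{ii})+\lambda_2(S_{ii})\leq a_i+b_i
\end{equation}
for all $i$, and $\|S_{ij}\|\leq g_{ij}$ for $i\neq j$. If $n_i=1$, the second inequality in (\ref{eq:local}) is omitted and $b_i$ plays no role. The comparison matrix is
\[
M(a,b,g)=\left[\begin{array}{cc}M_a&0\\0&M_b\end{array}\right],
\]
where $M_a=\diag(a)+g$, and $M_b$ is the principal submatrix of $\diag(b)+g$ on the indices with $n_i\geq2$.

Given $\ell_{ij}\geq0$, not necessarily symmetric, let $\mathcal B(a,b,\ell)$ be the set of matrices satisfying (\ref{eq:local}) and $\|A_{ij}\|\leq\ell_{ij}$ for $i\neq j$.
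\end{defn}

Every bounded $\Omega$ lies in some $\mathcal A(a,b,g)$. The left-hand sides in (\ref{eq:local}) are the Euclidean matrix measures of $A_{ii}$ and $A_{ii}^{[2]}$, and $\lambda_1(M_a)<0$ is the usual comparison test for standard contraction \cite{strom}. Weighted norms are covered by first changing coordinates in each subsystem.

For the sets $\mathcal B$, gains are available in closed form. Let $D$ be diagonal, with entries $D_{ij}=-(a_i+a_j)$ for $i\neq j$ and $D_{ii}=-(a_i+b_i)$. For $i\neq k$ and $ij,kj\in\mathcal P$ put
\[
L_{ij,kj}=\left\{\begin{array}{rl}\ell_{ik}&\textrm{if }j\notin\{i,k\},\\ \sqrt2\,\ell_{ik}&\textrm{if }j\in\{i,k\},\end{array}\right.
\]
and let all other entries of $L$ be zero.

\begin{lem}
\label{lem:explicit}
If $D>0$, then $D^{-1}L$ is a gain matrix for $\mathcal B(a,b,\ell)$ on $\mathcal P$.
\end{lem}
\emph{Proof.}
The symmetric part of $E_{\alpha\alpha}$ is at most $-D_\alpha I$, and (\ref{eq:blocks}) gives $\|E_{\alpha\beta}\|\leq L_{\alpha\beta}$. Hence
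\[
\tfrac{d}{dt}|y|^2\leq-2D_\alpha|y|^2+2L_{\alpha\beta}|y||u|\leq-D_\alpha|y|^2+L_{\alpha\beta}^2|u|^2/D_\alpha ,
\]
and integration yields both properties. \qed

\medskip
We turn to the estimate which retains the effect of skew-symmetry. By Ky Fan's principle, $\lambda_1(S)+\ldots+\lambda_k(S)$ is the maximum of $\tr(U^TSU)$ over $U\in\mathbb R^{n\times k}$ with $U^TU=I_k$. Split such a $U$ into row blocks $U_i\in\mathbb R^{n_i\times k}$ and write
\[
r_i=|U_i|,\qquad U_i^TU_i=r_i^2Q_i,\qquad F_{ij}=\|Q_i^{1/2}Q_j^{1/2}\|_* ,
\]
where $Q_i\geq0$ has unit trace. If $r_i=0$, take any such $Q_i$ of rank one. Then
\begin{equation}
\label{eq:frame}
\sum_ir_i^2Q_i=I_k,\qquad\sum_ir_i^2=k .
\end{equation}
By \cite[Theorem 1]{fidelity}, positive semidefinite matrices of unit trace satisfy
\begin{equation}
\label{eq:fidelity}
F_{ij}^2\leq\tr(Q_iQ_j)+\sqrt{1-\tr Q_i^2}\,\sqrt{1-\tr Q_j^2}.
\end{equation}
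For $k=2$ equality holds, both sides being $\tr(Q_iQ_j)+2\sqrt{\det Q_i\det Q_j}$.

\begin{lem}
\label{lem:trace}
Let $A\in\mathcal A(a,b,g)$. For $i\neq j$, and for $\tau\in[0,1]$ with $\tau\geq2\lambda_1(Q_i)-1$,
\begin{align}
\tr(U_i^TS_{ij}U_j)&\leq g_{ij}\|U_jU_i^T\|_*=g_{ij}r_ir_jF_{ij},\label{eq:off}\\
\tr(U_i^TS_{ii}U_i)&\leq\tfrac12r_i^2\,[a_i+b_i+(a_i-b_i)\tau].\label{eq:on}
\end{align}
For $k=2$ and any given $U$, some symmetric $S\in\mathcal A(a,b,g)$ attains all these bounds with $\tau=2\lambda_1(Q_i)-1$.
\end{lem}
\emph{Proof.}
The inequality in (\ref{eq:off}) is the duality between $\|\cdot\|$ and $\|\cdot\|_*$, and is attained by a suitable $S_{ij}=S_{ji}^T$. The equality holds because the nonzero squared singular values of $U_jU_i^T$ are the nonzero eigenvalues of $r_i^2r_j^2Q_iQ_j$.

If $n_i=1$, then $\tau=1$ and (\ref{eq:on}) is immediate. Otherwise let $\mu_1\geq\mu_2$ be the two largest eigenvalues of $S_{ii}$, and $e$ a unit eigenvector for $\mu_1$. Since $S_{ii}\leq\mu_2I+(\mu_1-\mu_2)ee^T$ and $|U_i^Te|^2\leq r_i^2(1+\tau)/2$, we get
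\[
\tr(U_i^TS_{ii}U_i)\leq r_i^2\Big[\tau\mu_1+\frac{1-\tau}{2}(\mu_1+\mu_2)\Big],
\]
and (\ref{eq:local}) gives (\ref{eq:on}). Equality is obtained for $S_{ii}=b_iI+(a_i-b_i)ee^T$, with $e$ a leading left singular vector of $U_i$. \qed

\begin{prop}
\label{prop:spectral}
Let $A\in\mathcal A(a,b,g)$, $M=M(a,b,g)$ and $2\leq k\leq n$. Then
\[
\lambda_1(S)+\ldots+\lambda_k(S)\leq\frac{k+1}{2}\lambda_1(M)+\frac{k-1}{2}\lambda_2(M).
\]
\end{prop}
\emph{Proof.}
Define $Z_i=r_i(Q_i-I_k/k)$ and $y_i=r_i\sqrt{1-\tr Q_i^2}$. Notice that $y_i=0$ if $n_i=1$. By direct computation and (\ref{eq:frame}),
\begin{equation}
\label{eq:Zy}
|Z_i|^2+y_i^2=\Big(1-\frac1k\Big)r_i^2,\qquad\sum_ir_iZ_i=0 .
\end{equation}
From $2F_{ij}\leq1+F_{ij}^2$, (\ref{eq:fidelity}) and (\ref{eq:off}) we obtain, for $i\neq j$,
\[
2\tr(U_i^TS_{ij}U_j)\leq g_{ij}\Big[\Big(1+\frac1k\Big)r_ir_j+\langle Z_i,Z_j\rangle+y_iy_j\Big].
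\]
In (\ref{eq:on}) we may take $\tau=\tr Q_i^2$, since $\tr Q_i^2\geq\lambda_1(Q_i)^2\geq2\lambda_1(Q_i)-1$. With (\ref{eq:Zy}), this gives
\[
2\tr(U_i^TS_{ii}U_i)\leq2a_ir_i^2-(a_i-b_i)y_i^2=a_i\Big(1+\frac1k\Big)r_i^2+a_i|Z_i|^2+b_iy_i^2 .
\]
Partitioning as in $M$, introduce the vectors $\hat r=(r,0)$, $\hat y=(0,y)$ and $\hat z_{pq}=(z_{pq},0)$, where $z_{pq}\in\mathbb R^N$ lists the $(p,q)$ entries of $Z_1,\ldots,Z_N$. Summing over all blocks,
\begin{equation}
\label{eq:lifted}
2\tr(U^TSU)\leq\Big(1+\frac1k\Big)\hat r^TM\hat r+\sum_{p,q}\hat z_{pq}^TM\hat z_{pq}+\hat y^TM\hat y .
\end{equation}
By (\ref{eq:Zy}), the vectors $\hat z_{pq}$ and $\hat y$ are orthogonal to $\hat r$, and their squared norms add up to $k-1$. Let $\mu=\hat r^TM\hat r/k\leq\lambda_1(M)$. Ky Fan's principle, applied to $M$, shows that $v^TMv\leq(\lambda_1(M)+\lambda_2(M)-\mu)|v|^2$ for all $v\perp\hat r$. So the right-hand side of (\ref{eq:lifted}) is at most
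\[
(k+1)\mu+(k-1)\big(\lambda_1(M)+\lambda_2(M)-\mu\big).
\]
This expression increases with $\mu$, and setting $\mu=\lambda_1(M)$ completes the proof. \qed

\section{The small-gain condition and its conservatism}
\label{sec:main}
The two kinds of data are linked by shifting the subsystem bounds. A \emph{shift} is a pair $h,h'\in\mathbb R^N$ with $0\leq h_i-h_i'\leq a_i-b_i$ for all $i$. To it we associate $M_h=M(a-h,b-h',g)$ and the diagonal matrix $C_h$, indexed by $\mathcal P$, with entry $h_i+h_j$ at $ij$ for $i\neq j$, and $h_i+h_i'$ at $ii$. The main result is the following.

\begin{thm}
\label{thm:main}
Let $\Omega\subseteq\mathcal A(a,b,g)$, and let $K$ be a gain matrix for $\Omega$ on a possibly empty set $\mathcal Q\subseteq\mathcal P$. Assume that there are a shift and a diagonal matrix $W\geq0$, vanishing outside $\mathcal Q$, such that
\begin{align}
3\lambda_1(M_h)+\lambda_2(M_h)&\leq0,\label{eq:C1}\\
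K^TWK-W+C_h&<0.\label{eq:C2}
\end{align}
Then $\Omega$ is $2$-contracting.
\end{thm}

The conditions are jointly convex in $(h,h',W)$, because $3\lambda_1+\lambda_2=2\lambda_1+(\lambda_1+\lambda_2)$. The two extreme choices of $\mathcal Q$ give explicit tests.

\begin{cor}
\label{cor:tests}
Let $\Omega\subseteq\mathcal A(a,b,g)$ and $M=M(a,b,g)$. The hypotheses of Theorem \ref{thm:main} hold in each of the following cases:
\begin{enumerate}
\item $K$ is a gain matrix on $\mathcal P$ and $\rho(K)<1$;
\item $3\lambda_1(M)+\lambda_2(M)<0$.
\end{enumerate}
Condition (\ref{eq:old}) implies case 1. In case 2, no coefficient smaller than $3$ guarantees $2$-contraction for all $N$, even for scalar subsystems.
\end{cor}

\begin{rem}
Case 1 can already admit couplings larger than (\ref{eq:old}) by a factor of order $\sqrt N$. Take $N\geq3$ scalar subsystems and a constant $A$ with diagonal $-1$, $A_{12}=A_{21}=d>0$, and all other entries $\varepsilon d>0$. The exact gains are $K_{ij,kj}=A_{ik}/2$, and $R_\alpha=2(N-2)$. The submatrix of $G$ on the blocks $13$ and $23$ shows that (\ref{eq:old}) requires $d<2/\sqrt{2(N-2)}$. In contrast, $\rho(K)\to d/2$ as $\varepsilon\to0$.
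\end{rem}

\begin{rem}
By Proposition \ref{prop:spectral}, case 2 extends to every order $2\leq k\leq n$: if $(k+1)\lambda_1(M)+(k-1)\lambda_2(M)<0$, the $k$-th additive compound equation is exponentially contracting. The matrix $M$ does not depend on $k$.
\end{rem}

The next result shows that, for the sets $\mathcal B$, the loss against the centralized LMI no longer grows with $N$.

\begin{thm}
\label{thm:converse}
Let $\kappa=3/2$ if all $n_i=1$, and $\kappa=2$ otherwise. Suppose that there is $P>0$ such that
\begin{equation}
\label{eq:central}
PA^{[2]}+(A^{[2]})^TP<0\qquad\forall\,A\in\mathcal B(a,b,\kappa\ell).
\end{equation}
Then $D>0$ and the gain matrix $K=D^{-1}L$ of $\mathcal B(a,b,\ell)$ satisfies $\rho(K)<1$. If $\ell$ is symmetric, it suffices to assume that $\mathcal B(a,b,\kappa\ell)$ is $2$-contracting. For scalar subsystems, $3/2$ is the smallest constant valid for all $N$.
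\end{thm}

Finally, we compute exact thresholds. Define
\[
\Lambda(a,b,g)=\sup\{\lambda_1(S)+\lambda_2(S):\ S=S^T\in\mathcal A(a,b,g)\}.
\]
Each of $\mathcal A(a,b,g)$ and $\mathcal B(a,b,g)$ is $2$-contracting if and only if $\Lambda<0$. Indeed, $\frac{d}{dt}|\xi|^2\leq2\Lambda|\xi|^2$ along (\ref{eq:compound}), while a constant symmetric $A=S$ has a solution with exponent $\lambda_1(S)+\lambda_2(S)$.

\begin{thm}
\label{thm:exact}
\begin{enumerate}
\item If $N=2$ and $n_1,n_2\geq2$, then
\[
\Lambda=\lambda_1\left[\begin{array}{cc}a_1&g_{12}\\g_{12}&b_2\end{array}\right]+\lambda_1\left[\begin{array}{cc}b_1&g_{12}\\g_{12}&a_2\end{array}\right].
\]
\item Let $\omega\in\mathbb R^N$ be a nonnegative unit vector, $\gamma>0$ and $a_0\geq b_0$. Let $g_{ij}=\gamma\omega_i\omega_j$ for $i\neq j$, $a_i=a_0+\gamma\omega_i^2$ and $b_i=b_0+\gamma\omega_i^2$. Then
\begin{equation}
\label{eq:exact}
\Lambda\leq\left\{\begin{array}{ll}
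a_0+b_0+\frac23\gamma+\frac23\sqrt{3(a_0-b_0)^2+4\gamma^2}&\textrm{if }a_0-b_0\leq2\gamma,\\[1mm]
2a_0+\frac43\gamma&\textrm{if }a_0-b_0\geq2\gamma.
\end{array}\right.
\end{equation}
Equality holds if the indices can be split into three groups, each with $\sum\omega_i^2=1/3$, and either all $n_i\geq2$ or $a_0-b_0\geq2\gamma$.
\end{enumerate}
\end{thm}

If all subsystems are scalar, $b_0$ is free and the second line of (\ref{eq:exact}) applies.

\begin{rem}
For $\ell_{12},\ell_{21}>0$, rescaling the second subsystem makes both coupling bounds equal to $\sqrt{\ell_{12}\ell_{21}}$. Thus item 1 decides $2$-contraction of $\mathcal B(a,b,\ell)$. If both subsystems have bounds $b_1\leq a_1<0$, the exact condition is $\ell_{12}\ell_{21}<a_1b_1$. In the Euclidean norm, \cite[Corollary 19]{obm} gives $\ell_{12}\ell_{21}<a_1(a_1+b_1)/2$, which is more restrictive whenever $b_1<a_1$.
\end{rem}

\section{Proof of the main results}
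\label{sec:proof}
\emph{Proof of Theorem \ref{thm:main}.}
We first derive an energy inequality. Let $\theta_i=(h_i-h_i')/(a_i-b_i)\in[0,1]$, with $\theta_i=0$ if $a_i=b_i$. For $A\in\Omega$, write $S=S'+S''$, where $S''$ is block diagonal with
\[
S_{ii}''=\theta_iS_{ii}+(h_i-\theta_ia_i)I .
\]
Since $\theta_i$ and $1-\theta_i$ are nonnegative, (\ref{eq:local}) yields
\[
S''\in\mathcal A(h,h',0),\qquad S'\in\mathcal A(a-h,b-h',g).
\]
Proposition \ref{prop:spectral} and (\ref{eq:C1}) give $(S')^{[2]}\leq0$. The matrix $(S'')^{[2]}$ is block diagonal, with blocks $S_{ii}''\oplus S_{jj}''\leq(h_i+h_j)I$ and $(S_{ii}'')^{[2]}\leq(h_i+h_i')I$. Therefore
\[
\frac12\frac{d}{dt}|\xi|^2=\xi^TS^{[2]}\xi\leq\sum_\alpha(C_h)_{\alpha\alpha}|\xi_\alpha|^2 .
\]
Fix $t>0$ and let $\zeta_\alpha$ be the $L_2$ norm of $\xi_\alpha$ on $[0,t]$, which is finite. Integration gives
\begin{equation}
\label{eq:energy}
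\tfrac12|\xi(t)|^2\leq\tfrac12|\xi(0)|^2+\zeta^TC_h\zeta .
\end{equation}

Next, for $\alpha\in\mathcal Q$, apply superposition to (\ref{eq:channels}), with the inputs set to zero after time $t$. Definition \ref{def:gain} and the triangle inequality give
\[
\zeta_\alpha\leq(K\zeta)_\alpha+m|\xi(0)| .
\]
Squaring, multiplying by $W_{\alpha\alpha}$ and summing, we find
\begin{equation}
\label{eq:weighted}
0\leq\zeta^T(K^TWK-W)\zeta+c_1|\xi(0)||\zeta|+c_1|\xi(0)|^2,
\end{equation}
where $c_1$ depends only on $K$, $W$ and $m$. The matrix in (\ref{eq:C2}) is at most $-\varepsilon I$ for some $\varepsilon>0$. Adding (\ref{eq:energy}) and (\ref{eq:weighted}),
\[
\tfrac12|\xi(t)|^2+\varepsilon|\zeta|^2\leq c_1|\xi(0)||\zeta|+(c_1+\tfrac12)|\xi(0)|^2 .
\]
By Young's inequality there is $c$, independent of $t$, $A(\cdot)$ and $\xi(0)$, with
\begin{equation}
\label{eq:uniform}
|\xi(t)|^2+\int_0^t|\xi(s)|^2ds\leq c|\xi(0)|^2 .
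\end{equation}
Time translates of $A(\cdot)$ also take values in $\Omega$, so $|\xi(t)|^2\leq c|\xi(s)|^2$ for $s\leq t$. Integrating in $s$ gives $t|\xi(t)|^2\leq c^2|\xi(0)|^2$. Hence $|\xi|$ is at least halved over each interval of length $4c^2$. Together with (\ref{eq:uniform}), this proves uniform exponential decay. \qed

\begin{rem}
The proof allows two variants. Condition (\ref{eq:C1}) can be replaced by $\Lambda(a-h,b-h',g)\leq0$. Moreover, suppose that a block has partitioned gains as in \cite{two}, so that $\zeta_\alpha^2\leq\sum_\beta\eta_{\alpha\beta}^2\zeta_\beta^2+m|\xi(0)|^2$. Then its contribution to $K^TWK$ can be replaced by $W_{\alpha\alpha}\diag_\beta(\eta_{\alpha\beta}^2)$.
\end{rem}

\noindent\emph{Proof of Corollary \ref{cor:tests}.}
If $\rho(K)<1$, there are positive vectors $u,v$ and $\theta\in(0,1)$ with $Ku\leq\theta u$ and $K^Tv\leq\theta v$ componentwise. The Cauchy--Schwarz inequality gives $(Kz)_\alpha^2\leq\theta u_\alpha\sum_\beta K_{\alpha\beta}z_\beta^2/u_\beta$ for every $z$. So $W_0=\diag(v_\alpha/u_\alpha)$ satisfies $K^TW_0K\leq\theta^2W_0$. Choose $h=h'=\lambda_1(M)\mathbf 1$, which ensures (\ref{eq:C1}), and let $W$ be a large multiple of $W_0$. In case 2, choose $W=0$ and $h=h'=\frac14(3\lambda_1(M)+\lambda_2(M))\mathbf 1$.

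Now let $z\neq0$ be a nonnegative vector with $Kz=\rho(K)z$. Row $\alpha$ of $K$ has at most $R_\alpha$ nonzero entries, whence
\[
\rho(K)^2z_\alpha^2=(Kz)_\alpha^2\leq\sum_\beta G_{\alpha\beta}z_\beta^2 .
\]
It follows that $\rho(K)^2\leq\rho(G)$, so (\ref{eq:old}) implies case 1.

For optimality, take a ring of $N\geq3$ scalar subsystems, with $g_{ij}=1$ on its edges and $a_i=-2c$, where $c=\cos(\pi/N)$. Then $\lambda_1(M)=2-2c$ and $\lambda_2(M)=2\cos(2\pi/N)-2c$, so that
\[
\sigma\lambda_1(M)+\lambda_2(M)=2(1-c)(\sigma-1-2c).
\]
For $\sigma<3$ this is negative when $N$ is large. Let $S\in\mathcal A(a,b,g)$ be obtained from $M$ by changing the sign of one edge. Its eigenvalues are $2\cos((2l+1)\pi/N)-2c$, $l=0,\ldots,N-1$. The two largest are zero, so $2$-contraction fails. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{thm:converse}.}
The set $\mathcal B(a,b,\kappa\ell)$ is invariant under $A\mapsto OAO^T$ for every block diagonal signed permutation matrix $O$. Hence the average of $(O^{(2)})^TPO^{(2)}$ over these matrices still satisfies (\ref{eq:central}). Sign changes make this average diagonal, and permutations make it equal to $p_\alpha I$ on each block $\alpha$, with $p_\alpha>0$. For this $P$ we have $\xi^TP\xi=\frac12\sum_{i,j}p_{ij}|X_{ij}|^2$, where terms $ii\notin\mathcal P$ are absent. By skew-symmetry, (\ref{eq:central}) then reads
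\begin{equation}
\label{eq:form}
\sum_{i,j,k}p_{ij}\langle X_{ij},A_{ik}X_{kj}\rangle<0\qquad\forall\,X=-X^T\neq0 .
\end{equation}

We test (\ref{eq:form}) on random matrices. Let $\vartheta_1,\ldots,\vartheta_N$ be independent and uniform on $\{0,2\pi/3,4\pi/3\}$. Put $c_{ij}=\cos(\vartheta_i-\vartheta_j)$ and $s_{ij}=\sin(\vartheta_i-\vartheta_j)$. For distinct indices,
\begin{equation}
\label{eq:moments}
\mathbb E\,c_{ik}^2=\mathbb E\,s_{ik}^2=\tfrac12,\qquad\mathbb E|c_{ik}|=\tfrac23,\qquad\mathbb E[s_{ij}s_{kj}\mid\vartheta_i,\vartheta_k]=\tfrac12c_{ik}.
\end{equation}
Let $e_i,f_i$ be the first two coordinate vectors of $\mathbb R^{n_i}$, with $f_i=0$ if $n_i=1$. For $z\in\mathbb R^{\mathcal P}$ and $j,k\neq i$, define
\begin{align*}
X_{ii}&=z_{ii}(e_if_i^T-f_ie_i^T),\qquad X_{ij}=\sqrt2\,z_{ij}s_{ij}\,e_ie_j^T,\\
A_{ii}&=b_iI+(a_i-b_i)e_ie_i^T,\\
A_{ik}&=2\ell_{ik}\big[c_{ik}(e_ie_k^T+f_if_k^T)+s_{ik}(f_ie_k^T-e_if_k^T)\big].
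\end{align*}
The bracket is a submatrix of a plane rotation, padded with zeros, so $A\in\mathcal B(a,b,2\ell)$. The terms of (\ref{eq:form}) with $k=i$ have total expectation $-\sum_\alpha p_\alpha D_\alpha z_\alpha^2$. For $k\neq i$ and $ij,kj\in\mathcal P$,
\[
\langle X_{ij},A_{ik}X_{kj}\rangle=\left\{\begin{array}{ll}
4\ell_{ik}\,c_{ik}s_{ij}s_{kj}\,z_{ij}z_{kj}&\textrm{if }j\notin\{i,k\},\\[1mm]
2\sqrt2\,\ell_{ik}\,s_{ik}^2\,z_{ij}z_{kj}&\textrm{if }j\in\{i,k\}.
\end{array}\right.
\]
By (\ref{eq:moments}), the expectation is $L_{ij,kj}z_{ij}z_{kj}$ in both cases. If all $n_i=1$, only the first case occurs, and $A_{ik}=\frac32\ell_{ik}\,\mathrm{sign}(c_{ik})$ gives the same expectation.

If $z\neq0$, then $X\neq0$ with positive probability. Thus (\ref{eq:form}) implies
\[
z^T\diag(p)(L-D)z<0\qquad\forall\,z\neq0 .
\]
Coordinate vectors give $D>0$. A Perron eigenvector $z$ of $K=D^{-1}L$ gives $(\rho(K)-1)\,z^T\diag(p)Dz<0$, so $\rho(K)<1$.

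If $\ell$ is symmetric and $\mathcal B(a,b,\kappa\ell)$ is $2$-contracting, then $\Lambda(a,b,\kappa\ell)<0$, and (\ref{eq:central}) holds with $P=I$.

For optimality, let $N$ be a multiple of $3$, $n_i=1$, $a_i=-1$ and $\ell_{ij}=1/(N-2)$. All row sums of $K$ are $1$, so $\rho(K)=1$. On the other hand, Theorem \ref{thm:exact}, proved independently in the appendix, gives
\[
\Lambda(a,b,\kappa\ell)=-2+\frac{\kappa(4N-6)}{3(N-2)} .
\]
For any $\kappa<3/2$ this is negative when $N$ is large, and then (\ref{eq:central}) holds with $P=I$. \qed

\section{Case study: a network of Thomas' systems}
\label{sec:example}
Three coupled Thomas' systems are analyzed in \cite{source}. To see the effect of size, consider $N\geq3$ of them:
\begin{equation}
\label{eq:thomas}
\dot x_i=-\nu x_i+\left[\begin{array}{c}\sin x_{i2}\\ \sin x_{i3}\\ \sin x_{i1}\end{array}\right]+d\sum_{j\neq i}\pi_{ij}\phi_{ij}(x_j),\qquad x_i\in\mathbb R^3 .
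\end{equation}
Here $\nu,d>0$, and $\Pi=[\pi_{ij}]$ is a symmetric stochastic matrix with zero diagonal. The maps $\phi_{ij}$ are bounded and $\mathcal C^1$, with Jacobians of norm at most one.

Each matrix $S_{ii}+\nu I$ has zero trace and norm at most one. Its largest eigenvalue and the sum of its two largest are therefore at most one. So $J(x)\in\mathcal A(a,b,g)$ for all $x$, with $a_i=1-\nu$, $b_i=-\nu$ and $g=d\,\Pi$. We have
\[
\lambda_1(M)=1+d-\nu,\qquad\lambda_2(M)=\max\{1+d\lambda_2(\Pi),d\}-\nu .
\]
By Corollary \ref{cor:tests}, the network is $2$-contracting if
\begin{equation}
\label{eq:thomasnew}
\nu>1+d-\tfrac14\min\{d(1-\lambda_2(\Pi)),\,1\}.
\end{equation}
For the complete graph $\pi_{ij}=1/(N-1)$, Theorem \ref{thm:exact} applies with $\omega_i^2=1/N$, $\gamma=dN/(N-1)$ and $a_0=b_0+1=1-\nu-d/(N-1)$. If $\gamma\leq1/2$, it gives the sufficient condition
\begin{equation}
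\label{eq:thomascomplete}
\nu>1+\frac{2N-3}{3(N-1)}\,d .
\end{equation}
In both cases $\lambda_1(S)+\lambda_2(S)$ is uniformly negative on $\mathbb R^{3N}$, and a large ball is absorbing. Under these two conditions every solution converges to the set of equilibria \cite{smith,limuldowney}.

For comparison, let every $\phi_{ij}$ be the componentwise sine. For $\nu>1+d$ the network is contracting in the standard sense. For $\nu<1+d$ it has at least three equilibria $s\mathbf 1$, given by $\nu s=(1+d)\sin s$.

Let $K$ be any gain matrix on $\mathcal P$ for a set $\Omega$ containing $J(0)$. Take $A(t)\equiv J(0)$, and restrict states and inputs of the blocks $ij$, $i\neq j$, to multiples of $\mathbf 1\mathbf 1^T$. The channel from $kj$ to $ij$ becomes $\dot y=-2(\nu-1)y+d\pi_{ik}u$. Hence $\nu>1$ and
\[
K_{ij,kj}\geq\frac{d\,\pi_{ik}}{2(\nu-1)}\qquad\textrm{for distinct }i,j,k .
\]
These lower bounds form a symmetric matrix with row sums $d(1-\pi_{ij})/(\nu-1)$. Its spectral radius is at least its mean row sum, and the mean of $\pi_{ij}$ over pairs is $1/(N-1)$. Consequently $\rho(K)<1$, and a fortiori (\ref{eq:old}), requires
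\begin{equation}
\label{eq:thomasold}
\nu>1+d-\frac{d}{N-1},
\end{equation}
whatever the graph and however accurately the gains are computed.

Thus the criterion of \cite{source} covers at most an interval of width $d/(N-1)$ in the range with several equilibria. The width given by (\ref{eq:thomasnew}) stays bounded away from zero, for fixed $d$, along any family of graphs with a uniform spectral gap. For the complete graph with $N=100$ and $d=0.4$, several equilibria exist for $\nu<1.4$, and the thresholds are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Condition&Threshold on $\nu$&Width below $1.4$\\
\hline
(\ref{eq:thomasold}), best case for \cite{source}&$1.396$&$0.004$\\
(\ref{eq:thomasnew}), Corollary \ref{cor:tests}&$1.299$&$0.101$\\
(\ref{eq:thomascomplete}), Theorem \ref{thm:exact}&$1.265$&$0.135$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and final remarks}
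\label{sec:concl}
For systems with bounded Jacobian, the criterion of \cite{source} has been extended to a convex test which can certify $2$-contraction when every channel gain matrix has spectral radius larger than one. The additional margin comes from the spectral gap of a comparison matrix of order at most $2N$. The converse and exactness results concern sets defined by Euclidean bounds, so a particular nonlinear system may remain $2$-contracting beyond these thresholds. We do not know whether the factor $2$ in Theorem \ref{thm:converse} is optimal, nor whether (\ref{eq:central}) can be weakened to $2$-contraction for general nonsymmetric $\ell$.

\appendix
\section{Proof of the exact thresholds}
We prove Theorem \ref{thm:exact} using Lemma \ref{lem:trace} with $k=2$.

\medskip
\noindent\emph{Item 1.}
Since $U_1^TU_1+U_2^TU_2=I_2$, right multiplication of $U$ by an orthogonal matrix makes both terms diagonal, without changing $\tr(U^TSU)$. Then $U_1$ has orthogonal columns of lengths $p_1\geq p_2$, and $U_2$ has orthogonal columns of lengths $q_1\leq q_2$, with $p_l^2+q_l^2=1$. Moreover $\|U_2U_1^T\|_*=p_1q_1+p_2q_2$. Lemma \ref{lem:trace} gives
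\[
\tr(U^TSU)\leq(a_1p_1^2+2g_{12}p_1q_1+b_2q_1^2)+(b_1p_2^2+2g_{12}p_2q_2+a_2q_2^2),
\]
which proves the upper bound. It is attained by $S_{11}=\diag(a_1,b_1,\ldots,b_1)$, $S_{22}=\diag(b_2,a_2,b_2,\ldots,b_2)$ and $S_{12}$ equal to $g_{12}I_2$ padded with zeros.

\medskip
\noindent\emph{Item 2.}
Put $p_i=r_i/\sqrt2$, and define $m_i\in\mathbb R^2$ and unit vectors $v_i\in\mathbb R^3$ by
\[
Q_i=\frac12\left[\begin{array}{cc}1+m_{i1}&m_{i2}\\m_{i2}&1-m_{i1}\end{array}\right],\qquad v_i=\big(m_i,\sqrt{1-|m_i|^2}\big).
\]
Then $|m_i|=2\lambda_1(Q_i)-1\leq1$. Equation (\ref{eq:frame}) is equivalent to $|p|=1$ and $\sum_ip_i^2m_i=0$, and equality in (\ref{eq:fidelity}) reads $F_{ij}=|v_i+v_j|/2$. By Lemma \ref{lem:trace},
\begin{equation}
\label{eq:reduced}
\tr(U^TSU)\leq a_0+b_0+(a_0-b_0)\sum_ip_i^2|m_i|+\gamma\Psi,
\end{equation}
where $\Psi=\sum_{i,j}\omega_i\omega_jp_ip_j|v_i+v_j|$ includes the terms $i=j$. We claim that, for every $s\in[0,1]$ and $q=\sqrt{4-3s^2}\in[1,2]$,
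\begin{equation}
\label{eq:claim}
\Psi+\frac{2s}{q}\sum_ip_i^2(|m_i|-s)\leq\frac23(1+q).
\end{equation}

To prove it, define $\varphi(\tau)=c_0+c_1\tau-c_2\tau^2$ through the identity
\begin{align*}
\varphi\Big(\frac{u^2}{2}-1\Big)&=\frac{4q^2(q+1)+(3q^2+4q+4)u^2-u^4}{2q(q+2)^2}\\
&=u+\frac{(u-q)^2(2-u)(u+2q+2)}{2q(q+2)^2}.
\end{align*}
The first line gives
\begin{equation}
\label{eq:coeff}
c_1=\frac{3q+4}{(q+2)^2}>0,\quad 0<c_2=\frac{2}{q(q+2)^2}\leq\frac29,\quad\varphi(-1)=\frac{2q(q+1)}{(q+2)^2}\geq\frac49 .
\end{equation}
The second line gives $|v_i+v_j|\leq\varphi(v_i^Tv_j)$. With $\tau_0=1-\frac32s^2$, it also gives $\varphi(1)=2$, $\varphi(\tau_0)=q$ and $\varphi'(\tau_0)=1/q$. Setting $\chi=\omega^Tp$ and $B=\sum_i\omega_ip_iv_iv_i^T$, we obtain
\begin{equation}
\label{eq:Psi}
\Psi\leq c_0\chi^2+c_1\Big|\sum_i\omega_ip_iv_i\Big|^2-c_2|B|^2 .
\end{equation}
Introduce
\[
\varepsilon=\sqrt{1-\chi^2},\quad\delta_i=|m_i|^2-s^2,\quad\bar\delta=\sum_ip_i^2\delta_i,\quad\eta=\Big(\sum_ip_i^2\delta_i^2\Big)^{1/2},
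\]
and notice that $|\omega-\chi p|=|p-\chi\omega|=\varepsilon$.

Consider the second term of (\ref{eq:Psi}). The first two components of the sum form the vector $\sum_i(\omega_i-\chi p_i)p_im_i$, of norm at most $\varepsilon$. The square of the third is at most $\sum_ip_i^2(1-|m_i|^2)$. Thus
\begin{equation}
\label{eq:first}
\Big|\sum_i\omega_ip_iv_i\Big|^2\leq\varepsilon^2+1-s^2-\bar\delta .
\end{equation}
For the last term, let $H=\diag(s^2/2,s^2/2,1-s^2)$. Then $|H|^2=\frac13+\frac23\tau_0^2\leq1$ and $v_i^THv_i=|H|^2-\tau_0\delta_i$. From $|B-\chi H|^2\geq0$,
\begin{equation}
\label{eq:second}
|B|^2\geq\chi^2|H|^2-2\tau_0\chi\sum_i\omega_ip_i\delta_i\geq\chi^2|H|^2-2\tau_0\bar\delta-2\varepsilon\eta ,
\end{equation}
where we used $|\tau_0|\leq1$ and $|\sum_i(\chi\omega_i-p_i)p_i\delta_i|\leq\varepsilon\eta$. Since $1-s^2=\frac13+\frac23\tau_0$, we have
\begin{align*}
c_0+c_1(1-s^2)-c_2|H|^2&=\tfrac13\varphi(1)+\tfrac23\varphi(\tau_0)=\tfrac23(1+q),\\
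c_0-c_1-c_2|H|^2&\geq\varphi(-1),\qquad c_1-2c_2\tau_0=1/q .
\end{align*}
Substituting (\ref{eq:first}) and (\ref{eq:second}) in (\ref{eq:Psi}), and using (\ref{eq:coeff}),
\[
\Psi\leq\frac23(1+q)-\frac{\bar\delta}{q}-\frac49\varepsilon^2+\frac49\varepsilon\eta\leq\frac23(1+q)-\frac{\bar\delta}{q}+\frac{\eta^2}{9}.
\]
On the other hand, $2s(|m_i|-s)=\delta_i-(|m_i|-s)^2\leq\delta_i-\delta_i^2/4$, because $|m_i|+s\leq2$. As $q\leq2$,
\[
\frac{2s}{q}\sum_ip_i^2(|m_i|-s)\leq\frac{\bar\delta}{q}-\frac{\eta^2}{8}.
\]
Adding the last two inequalities proves (\ref{eq:claim}).

The ratio $2s/q$ increases from $0$ to $2$ on $[0,1]$. Choose $s$ so that $2\gamma s/q=\min\{a_0-b_0,2\gamma\}$. If $a_0-b_0>2\gamma$, then $s=1$ and $|m_i|-s\leq0$. In either case, (\ref{eq:reduced}) and (\ref{eq:claim}) give
\begin{equation}
\label{eq:value}
\Lambda\leq a_0+b_0+(a_0-b_0)s+\tfrac23\gamma(1+q).
\end{equation}
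For $a_0-b_0\leq2\gamma$ one finds $q=4\gamma/\sqrt{3(a_0-b_0)^2+4\gamma^2}$, and otherwise $s=q=1$. This turns (\ref{eq:value}) into (\ref{eq:exact}).

For equality, take $p=\omega$ and $m_i=s(\cos(2\pi l/3),\sin(2\pi l/3))$ for $i$ in group $l$. Matrices $U_i$ with $U_i^TU_i=2p_i^2Q_i$ exist if $n_i\geq2$ or $s=1$, and they satisfy (\ref{eq:frame}). We have $|v_i+v_j|=2$ within a group and $|v_i+v_j|=q$ across groups, so $\Psi=\frac23(1+q)$. By the last statement of Lemma \ref{lem:trace}, some $S$ attains (\ref{eq:reduced}), and hence (\ref{eq:value}). \qed

\end{document}
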